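# A SHORT PROOF OF STOCHASTIC EQUIVALENCE FOR THE m OUT OF n BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

Götze and Račkauskas (2001) compared the error of the $m$ out of $n$ bootstrap with the distance between the bootstrap laws of sizes $m$ and $m/2$. They assumed first order expansions, with $m\to\infty$, $m/n\to0$ and $m/n^{1/2}\to\gamma\in[0,\infty]$. We prove their joint limit theorem for symmetric statistics and sampling without replacement. Two telescoping sums and the Cauchy–Schwarz inequality take the place of Hoeffding's decomposition and Vitale's inequalities. For sampling with replacement, we show that the printed hypotheses are insufficient. We prove that theorem, without uniform integrability, under two conditions which the original proof uses tacitly.

Keywords and phrases: m out of n bootstrap, subsampling, Hájek projection, martingale differences.

AMS subject classifications: 62G09, 60F05.

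## 1. Introduction

This paper concerns the limit theorem behind a data-based choice of the resample size in the $m$ out of $n$, or *moon*, bootstrap.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $S$, and let $\widehat P_n$ be the empirical measure. The law $L_n(P)$ of a statistic $T_n=T_n(X_1,\dots,X_n;P)$ is estimated from resamples of size $m$. The error of this estimate is unobservable. Bickel, Götze and van Zwet proposed to use in its place the distance between the estimates of sizes $m$ and $m/2$. For background, see Politis and Romano (1994) and Bickel, Götze and van Zwet (1997). Bickel and Sakov (2008) study a selection rule of this kind.

The main result of Götze and Račkauskas (2001), cited below as GR, is that the two distances converge jointly in distribution under a common norming, along deterministic sequences $m(n)$. It has two forms: their Theorem 2.1, without replacement, and their Theorem 3.3, with replacement. We treat both. Their Theorem 2.3, a variant for a vanishing first order bias, is not considered.

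Without replacement, the estimate is close to a U-statistic of growing degree $m$. The difficulty is to show that this U-statistic equals its linear part up to $o_P((m/n)^{1/2})$ throughout the range $m=o(n)$. GR use Hoeffding's decomposition and quote two inequalities of Vitale (1992).

The shortest other proofs of such a bound known to us are those of Wager and Athey (2018, Lemma 7), Peng, Coleman and Mentch (2022) and Nikoo, Zhang and Leung (2026). They need the orthogonal components of the kernel of all orders, the resulting variance formula for the U-statistic, and a comparison of binomial coefficients. Lemma 4.1 below needs none of these. Multiplying two telescoping sums writes the nonlinear part as an orthogonal sum over *pairs* of observations. A given pair lies in a fraction at most $(m/n)^2$ of the subsamples, and Cauchy–Schwarz finishes the proof.

The bound itself is known, and so are the two ingredients of our proof. Products of forward and backward martingale differences appear in Rzeszut and Wojciechowski (2019), who refer to earlier work for them. Madiman and Barron (2007) use commuting projections and the same Cauchy–Schwarz step, on the full Hoeffding decomposition, in their variance drop lemma. We have not seen the two combined to bound the nonlinear part.

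With replacement, the statement needs a correction: **Theorem 3.3 of GR is false under its listed hypotheses alone** (Example 3.1). Its proof uses two further facts. The empirical measure must lie in the neighborhood where the expansions hold, and a derivative at $\widehat P_n$ must be replaceable by the derivative at $P$. Theorem 3.1 assumes just these two facts in addition, drops uniform integrability, and gives convergence of the processes as well as of their norms. Its proof is the expansion of GR reduced to one inequality, and we claim no new idea for that step. Proposition 3.2 then derives the second fact from the other hypotheses and from local convergence in the distance under study. For the bounded Lipschitz distance, this is the local weak convergence which GR require in their introduction.

Sections 2 and 3 state the results, and Section 4 gives the proofs.

Throughout, $m=m(n)\to\infty$, $m/n\to0$, $m/n^{1/2}\to\gamma\in[0,\infty]$, and $M=\lfloor m/2\rfloor$. Put

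$$
(\tau_{mn},u,v)=\begin{cases}(m^{1/2},\ \gamma,\ 1),&\gamma<\infty,\\ ((n/m)^{1/2},\ 1,\ 0),&\gamma=\infty.\end{cases}
$$

For elements $z,b$ of a normed space, put

$$
\Psi_\gamma(z,b)=\big(uz+vb,\ \ (1-2^{-1/2})uz+(1-2^{1/2})vb\big).
$$

## 2. Moon bootstrap without replacements

Let $T_k$ be symmetric in the observations, as in the proof of GR, and let $T_k\to T_\infty$ in distribution. Fix a bounded measurable function $h:\mathbb R^2\to\mathbb R$ and a probability measure $\mu$ on $\mathbb R$. Functions of $a\in\mathbb R$ are regarded as elements of $L_2(\mu)$, with norm $\|\cdot\|_2$. Define

$$
\theta_k(P;a)=Eh(T_k;a),\qquad
\theta_{kn}(Q;a)=\binom nk^{-1}\sum_{i_1<\dots<i_k\le n}h\big(T_k(X_{i_1},\dots,X_{i_k};Q);a\big).
$$

The bootstrap error and its observable substitute are

$$
\zeta^*_{mn}=\theta_{mn}(\widehat P_n)-\theta_n(P),\qquad
\widehat\zeta^*_{mn}=\theta_{mn}(\widehat P_n)-\theta_{Mn}(\widehat P_n).
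$$

The assumptions are those of GR.

**Assumption (I).** For some measurable functions $\kappa$ and $\xi_k$,

$$
E\big(h(T_k;a)\mid X_1\big)=Eh(T_\infty;a)+k^{-1/2}\kappa(X_1;a)+\xi_k(X_1;a),
$$

where $E\|\kappa(X_1)\|_2^2<\infty$ and $E\|\xi_k(X_1)\|_2^2=o(1/k)$.

**Assumption (J).** For the two resample sizes $k=m$ and $k=M$,

$$
\|\theta_{kn}(\widehat P_n)-\theta_{kn}(P)\|_2^2=o_P(k/n+1/k).
$$

Let $\alpha_P=E\kappa(X_1)$. Let $\zeta_P$ be a centered Gaussian element of $L_2(\mu)$ with the covariance of $\kappa(X_1)$.

**THEOREM 2.1.** *If the statistics are symmetric and (I) and (J) hold, then*

$$
\tau_{mn}\big(\zeta^*_{mn},\widehat\zeta^*_{mn}\big)\xrightarrow{\mathcal D}\Psi_\gamma(\zeta_P,\alpha_P)
\quad\text{in }L_2(\mu)\times L_2(\mu).
$$

This is Theorem 2.1 of GR, whose condition $\alpha_P\ne0$ is not needed here. GR print the covariance of $\zeta_P$ without centering $\kappa$, but their formula (4.3) shows that the centered one is meant.

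**COROLLARY 2.2.** *Suppose in addition that $\alpha_P\neq0$ if $\gamma<\infty$, and that $\zeta_P$ is not almost surely zero if $\gamma=\infty$. Then $\|\widehat\zeta^*_{mn}\|_2/\|\zeta^*_{mn}\|_2$ converges in distribution. The limit is $2^{1/2}-1$ for $\gamma=0$ and $1-2^{-1/2}$ for $\gamma=\infty$.*

## 3. Moon bootstrap with replacements

Now the estimate of $L_n(P)$ is $L_m(\widehat P_n)$, and symmetry is not required. Let $\mathcal P_0$ be a set of laws on $S$, with a distance $d$, which contains $P$ and all empirical measures. Let $\mathcal F\subset L_2(P)$ be such that every $Q\in\mathcal P_0$ defines an element $f\mapsto Qf$ of $\ell_\infty(\mathcal F)$. The class $\mathcal F$ is $P$-Donsker if $\nu_n=n^{1/2}(\widehat P_n-P)$ converges in distribution in $\ell_\infty(\mathcal F)$ to a tight Gaussian element $G_P$. Outer probabilities are used where measurability is in doubt.

Let $\mathcal H$ be a class of bounded measurable functions on $\mathbb R$. Laws on $\mathbb R$ are regarded as functions on $\mathcal H$, with supremum norm $\|\cdot\|_{\mathcal H}$. The Kolmogorov and bounded Lipschitz distances are of this form. Put

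$$
\Delta_m=\|L_m(\widehat P_n)-L_n(P)\|_{\mathcal H},\qquad
\widehat\Delta_m=\|L_m(\widehat P_n)-L_M(\widehat P_n)\|_{\mathcal H}.
$$

For fixed $c_0,c_1>0$, put

$$
\mathcal V_k=\{Q\in\mathcal P_0:\ d(Q,P)\le c_1,\ \|k^{1/2}(Q-P)\|_{\mathcal F}\le c_0\}.
$$

For $Q\in\mathcal P_0$ and $z\in\ell_\infty(\mathcal F)$, suppose we are given a law $L(Q,z)$ and real functions $\ell(Q,z)$ and $\Lambda_Qz$ on $\mathcal H$, the latter linear in $z$. GR write $L_1(Q,h)z$ for $(\Lambda_Qz)(h)$. Their four assumptions follow. The inequalities are to hold for all large $k$, all $Q\in\mathcal V_k$ and all $z$, with a constant $C$ and a sequence $\varepsilon_k\to0$.

**Assumption (A).** With $w=k^{1/2}(Q-P)$,

$$
\|L_k(Q)-L(Q,w)-k^{-1/2}\ell(Q,w)\|_{\mathcal H}\le\varepsilon_kk^{-1/2}.
$$

**Assumption (B).** The operator $\Lambda_P:\ell_\infty(\mathcal F)\to\ell_\infty(\mathcal H)$ is bounded, and

$$
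\|L(Q,z)-L(Q,0)-\Lambda_Qz\|_{\mathcal H}\le C\|z\|_{\mathcal F}^2.
$$

**Assumption (C).** The function $b_P=\ell(P,0)$ is bounded, and $\|\ell(Q,z)-\ell(Q,0)\|_{\mathcal H}\le C\|z\|_{\mathcal F}$.

**Assumption (D).** We have $\delta(\widehat P_n)=O_P(n^{-1/2})$, where

$$
\delta(Q)=\|L(Q,0)-L(P,0)\|_{\mathcal H}+\|\ell(Q,0)-b_P\|_{\mathcal H}.
$$

The two tacit conditions are these.

**Assumption (N).** $d(\widehat P_n,P)\le c_1$ with probability tending to one.

**Assumption (S).** $\omega_n:=\|(\Lambda_{\widehat P_n}-\Lambda_P)\nu_n\|_{\mathcal H}=o_P(1+n^{1/2}/m)$.

GR use (N) when they restrict attention to their event $\Omega_0$. Condition (S) is exactly the replacement of $\widehat a_n$ by $a_n$ in their formula (4.4). They attribute this step to (D), which does not involve $\Lambda_Q$.

**THEOREM 3.1.** *If $\mathcal F$ is $P$-Donsker and (A)–(D), (N) and (S) hold, then*

$$
\tau_{mn}\big(L_m(\widehat P_n)-L_n(P),\ L_m(\widehat P_n)-L_M(\widehat P_n)\big)
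\xrightarrow{\mathcal D}\Psi_\gamma(\Lambda_PG_P,b_P)
$$

*in $\ell_\infty(\mathcal H)\times\ell_\infty(\mathcal H)$. In particular, $\tau_{mn}(\Delta_m,\widehat\Delta_m)$ converges in distribution to the pair of norms of the two components of this limit.*

These norms are the limits given in Theorem 3.3 of GR, in each of the cases $\gamma=0$, $0<\gamma<\infty$ and $\gamma=\infty$. Corollary 2.2 carries over to $\widehat\Delta_m/\Delta_m$, with $(\Lambda_PG_P,b_P)$ in place of $(\zeta_P,\alpha_P)$.

The rest of this section concerns the status of (N) and (S). It is not used in proving the theorems.

**Example 3.1.** Let $S=\{0,1\}$, identify a law $Q$ with $q=Q\{1\}$, and let $P$ correspond to $q=1/2$. Take $d(Q,Q')=|q-q'|$, $c_1=1$, $\mathcal F=\{x\mapsto x\}$ and $\mathcal H=\{\sin\}$. Let $s$ be the indicator of the dyadic rationals, and set

$$
T_k(x_1,\dots,x_k;Q)=s(q)\,k^{1/2}(q-\tfrac12)+k^{-1/2}.
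$$

Let $L(Q,z)$ be the point mass at $s(q)z$, and let $\ell(Q,z)=\cos(s(q)z)$ and $\Lambda_Qz=s(q)z$. Taylor's formula gives (A)–(C), with $b_P=1$. Since $\delta\equiv0$, (D) holds. The class $\mathcal F$ is Donsker, and $|\nu_n|$ is uniformly integrable because $E\nu_n^2=1/4$. Thus all hypotheses listed in Theorem 3.3 of GR hold, and so does (N).

For $\gamma=\infty$, however,

$$
\tau_{mn}\Delta_m=s(\overline X_n)\,|\nu_n|+o_P(1).
$$

If $n=2^j$, then $s(\overline X_n)=1$. If $n=3^j$, then $s(\overline X_n)=0$ unless all observations coincide. The limits along these subsequences are $|N(0,1/4)|$ and $0$, so $\tau_{mn}\Delta_m$ has no limit law. Hence (S) cannot be omitted.

Nor can (N) be omitted. With the discrete metric and $c_1=1/2$ we have $\mathcal V_k=\{P\}$. The same example then satisfies (A)–(D) and (S) with $\Lambda_Q=\Lambda_P$ for all $Q$.

Local convergence excludes the first of these two examples.

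**PROPOSITION 3.2.** *Let $\mathcal F$ be $P$-Donsker, and let (A)–(D) and (N) hold. Suppose that, for the laws $L(P,z)$ in (B),*

$$
\|L_k(Q_k)-L(P,z)\|_{\mathcal H}\to0
\quad\text{whenever } Q_k\in\mathcal P_0 \text{ and } \|k^{1/2}(Q_k-P)-z\|_{\mathcal F}\to0. \tag{3.1}
$$

*Then $\omega_n=o_P(1)$, so (S) holds.*

For the bounded Lipschitz distance, (3.1) is Definition 3.1 of GR, which they model on work of Beran. The same is true for the Kolmogorov distance when the laws $L(P,z)$ have no atoms.

## 4. Proofs

We use Slutsky's lemma and the continuous mapping theorem freely. We also use the central limit theorem in a separable Hilbert space: if $W_i$ are i.i.d. and centered with $E\|W_1\|^2<\infty$, then $n^{-1/2}\sum_{i\le n}W_i$ converges in distribution to the centered Gaussian element with the covariance of $W_1$ (van der Vaart and Wellner (1996), Section 1.8).

Both theorems reduce to one expansion. Let $e_{kn}$ be the error of the estimate with resample size $k$. Suppose that $Z_n\xrightarrow{\mathcal D}Z$ and that, for $k=m$ and $k=M$,

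$$
e_{kn}=(k/n)^{1/2}Z_n+k^{-1/2}b+o_P\big((k/n)^{1/2}+k^{-1/2}\big). \tag{4.1}
$$

The pair $\tau_{mn}\big((k/n)^{1/2},k^{-1/2}\big)$ tends to $(u,v)$ for $k=m$, and to $(2^{-1/2}u,2^{1/2}v)$ for $k=M$. Therefore

$$
\tau_{mn}(e_{mn},\,e_{mn}-e_{Mn})=\Psi_\gamma(Z_n,b)+o_P(1)\xrightarrow{\mathcal D}\Psi_\gamma(Z,b).
$$

So it suffices to prove (4.1).

**LEMMA 4.1.** *Let $X_1,\dots,X_n$ be independent and $2\le k\le n$. For each $k$-element set $I\subset\{1,\dots,n\}$, let $Y_I$ be a square integrable real function of $(X_i)_{i\in I}$. Let $U=\operatorname{ave}_IY_I$ be their average, and put*

$$
r=U-EU-\sum_{i=1}^n\big(E(U\mid X_i)-EU\big).
$$

*Then $Er^2\le(k/n)^2\operatorname{ave}_IEY_I^2$.*

*Proof.* Let $E_i$ denote integration over $X_i$ alone. By Fubini's theorem, the $E_i$ are commuting orthogonal projections on the square integrable functions of $X_1,\dots,X_n$, and their product is $E$. Put

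$$
A_i=E_1\cdots E_{i-1}(1-E_i),\qquad B_j=(1-E_j)E_{j+1}\cdots E_n.
$$

Both $\sum_iA_i$ and $\sum_jB_j$ telescope to $1-E$. Hence $\sum_{i,j}A_iB_j=(1-E)^2=1-E$.

A product containing both $E_l$ and $1-E_l$ vanishes. Thus the projections $A_iB_j$ are mutually orthogonal, and $A_iB_j=0$ for $i>j$. Also $A_iB_iU=E(U\mid X_i)-EU$. Consequently

$$
r=\sum_{i<j}A_iB_jU.
$$

The operator $A_iB_j$ contains the factors $1-E_i$ and $1-E_j$, so it annihilates $Y_I$ unless $i,j\in I$. For $i<j$, the fraction of such sets $I$ is $k(k-1)/(n(n-1))\le(k/n)^2$. By Cauchy–Schwarz,

$$
(A_iB_jU)^2\le(k/n)^2\operatorname{ave}_I(A_iB_jY_I)^2.
$$

Take expectations and sum over $i<j$. By orthogonality, the left side becomes $Er^2$, and the right side is at most $(k/n)^2\operatorname{ave}_IEY_I^2$. ∎

*Proof of Theorem 2.1.* Let $k=m$ or $k=M$, and put $Z_n=n^{-1/2}\sum_{i\le n}(\kappa(X_i)-\alpha_P)$. By the central limit theorem, $Z_n\xrightarrow{\mathcal D}\zeta_P$.

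For each $a$, apply Lemma 4.1 to $U=\theta_{kn}(P;a)$. An index $i$ belongs to a fraction $k/n$ of the sets $I$, so symmetry and (I) give

$$
\theta_{kn}(P)-\theta_k(P)=(k/n)^{1/2}Z_n+\frac kn\sum_{i=1}^n\big(\xi_k(X_i)-E\xi_k(X_1)\big)+r. \tag{4.2}
$$

The middle term has mean squared norm at most $(k^2/n)E\|\xi_k(X_1)\|_2^2=o(k/n)$. Integrating the bound of the lemma with respect to $\mu$ gives $E\|r\|_2^2\le(k/n)^2\sup h^2=o(k/n)$.

Taking expectations in (I) at the sizes $k$ and $n$, and using $k/n\to0$, we obtain

$$
\theta_k(P)-\theta_n(P)=k^{-1/2}\alpha_P+o(k^{-1/2}). \tag{4.3}
$$

Together, (4.2), (4.3) and (J) give (4.1) for $e_{kn}=\theta_{kn}(\widehat P_n)-\theta_n(P)$, with $b=\alpha_P$. ∎

*Proof of Corollary 2.2.* Some continuous linear functional of $u\zeta_P+v\alpha_P$ is a normal variable, possibly degenerate, with nonzero mean or positive variance. Hence $u\zeta_P+v\alpha_P\neq0$ almost surely, and the continuous mapping theorem applies to the ratio of the norms. ∎

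*Proof of Theorem 3.1.* For $Q\in\mathcal V_k$ and $w=k^{1/2}(Q-P)$, assumptions (A)–(C) and the triangle inequality give

$$
\|L_k(Q)-L(P,0)-\Lambda_Qw-k^{-1/2}b_P\|_{\mathcal H}
\le C\|w\|_{\mathcal F}^2+k^{-1/2}\big(C\|w\|_{\mathcal F}+\varepsilon_k\big)+\delta(Q). \tag{4.4}
$$

With $Q=P$ and $k=n$, this shows that $L_n(P)=L(P,0)+O(n^{-1/2})$.

Now take $Q=\widehat P_n$ and $k=m$ or $k=M$. Then $w=(k/n)^{1/2}\nu_n=o_P(1)$, so by (N) the inequality applies with probability tending to one. By (D), its right side is $O_P(k/n+n^{-1/2})+o(k^{-1/2})$. Replacing $\Lambda_{\widehat P_n}$ by $\Lambda_P$ costs $(k/n)^{1/2}\omega_n$, which is $o_P((k/n)^{1/2}+k^{-1/2})$ by (S). This proves (4.1) for $e_{kn}=L_k(\widehat P_n)-L_n(P)$, with $b=b_P$ and $Z_n=\Lambda_P\nu_n\xrightarrow{\mathcal D}\Lambda_PG_P$. ∎

*Proof of Proposition 3.2.* Let $K$ be the support of the law of $G_P$. Suppose that, along a subsequence, nonrandom $Q_n\in\mathcal P_0$ satisfy

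$$
d(Q_n,P)\le c_1,\qquad\delta(Q_n)\to0,\qquad z_n:=n^{1/2}(Q_n-P)\to z\in K.
$$

We first show that, along this subsequence,

$$
\|(\Lambda_{Q_n}-\Lambda_P)z_n\|_{\mathcal H}\to0. \tag{4.5}
$$

Fix $t>0$ with $t\|z\|_{\mathcal F}<c_0$, and put $k=\lfloor t^2n\rfloor$ and $t_n=(k/n)^{1/2}$. Then $k^{1/2}(Q_n-P)=t_nz_n\to tz$. Thus $Q_n\in\mathcal V_k$ eventually, and (3.1) gives $\|L_k(Q_n)-L(P,tz)\|_{\mathcal H}\to0$.

To justify the use of (3.1) along a subsequence, note that $\nu_n\xrightarrow{\mathcal D}G_P$ and $z\in K$. Each ball about $z$ therefore contains a possible value of $\nu_n$ for all large $n$. So there is a full sequence $Q_n'\in\mathcal P_0$ with $n^{1/2}(Q'_n-P)\to z$. Any subsequence of the $Q_n$ has a further one on which $k$ is strictly increasing, and the missing indices $k$ can be filled with $Q'_{\lceil k/t^2\rceil}$.

Now (4.4) yields

$$
\limsup_n\|L(P,tz)-L(P,0)-t_n\Lambda_{Q_n}z_n\|_{\mathcal H}\le Ct^2\|z\|_{\mathcal F}^2.
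$$

By (B) at $P$, the same bound holds with $\Lambda_P$ in place of $\Lambda_{Q_n}$. The upper limit in (4.5) is therefore at most $2Ct\|z\|_{\mathcal F}^2$. Letting $t\to0$ proves (4.5).

Let $g_n(x)$ be the supremum of $\min\{1,\|(\Lambda_Q-\Lambda_P)x\|_{\mathcal H}\}$ over all $Q\in\mathcal P_0$ with

$$
n^{1/2}(Q-P)=x,\qquad d(Q,P)\le c_1,\qquad \delta(Q)\le n^{-1/4},
$$

where $\sup\emptyset=0$. By (4.5), $g_n(x_n)\to0$ along every subsequence on which $x_n$ converges to a point of $K$. The extended continuous mapping theorem (van der Vaart (1998), Theorem 18.11) says that such maps satisfy $g_n(\nu_n)\to0$ in probability whenever $\nu_n$ converges in distribution to a random element of $K$. Finally, by (N) and (D), $\min\{1,\omega_n\}\le g_n(\nu_n)$ with probability tending to one. ∎
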